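# Computational Privacy Can Make PAC Learning Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether more concept classes become efficiently learnable when differential privacy is required to hold only against polynomial-time observers. Earlier separations between computational and statistical privacy for a single curator use tasks that prescribe a cryptographic format for the output. They do not apply to PAC learning, where any circuit that predicts well is acceptable.

We show that the answer is yes, assuming subexponentially secure indistinguishability obfuscation, one-way permutations, and non-interactive witness-indistinguishable proofs. We construct a class of total Boolean functions with a polynomial-time, distribution-free PAC learner that satisfies simulation-based computational differential privacy. No polynomial-time learner for this class, proper or improper, is statistically differentially private, whatever its polynomial sample size.

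## 1 Introduction

Differential privacy [DMNS06] limits what an observer can learn about one input record from an algorithm's output, even if the observer has unlimited computing power. *Computational* differential privacy [BNO08, MPRV09] protects only against efficient observers. When the data is divided between parties, this relaxation permits much better accuracy [MMP+10]. Its value to a single trusted curator is less well understood.

Private PAC learning [KLNRS11] is a natural place to look for a benefit, because running time is a central obstacle there. Every class whose concepts have polynomial-length descriptions can be learned privately from polynomially many examples, given exponential time. However, under cryptographic assumptions, Bun and Zhandry [BZ16] found an efficiently learnable class with no efficient private learner. Bun, Cohen and Desai [BCD24] showed that such a class can even be efficiently learnable online. The attacks behind both results can be run in polynomial time, so they do not distinguish the two notions of privacy.

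**Question 1.1.** *If a concept class is PAC learnable in polynomial time with computational differential privacy, must it be PAC learnable in polynomial time with statistical differential privacy?*

Work on other tasks gives evidence in both directions. Groce, Katz and Yerukhimovich [GKY11] showed that computational privacy does not help for a broad family of tasks with low-dimensional outputs. They also ruled out black-box separations from many standard primitives. Bun, Chen and Vadhan [BCV16] constructed a task that can be solved efficiently with computational privacy but only inefficiently with statistical privacy. Ghazi, Ilango, Kamath, Kumar and Manurangsi [GIKKM23] constructed a task for which statistical privacy is impossible, using differing-inputs obfuscation and keyless hash functions.

In both of these tasks, the output must include a proof in a specified cryptographic proof system. Ghazi et al. pose the goal of obtaining a separation for natural tasks. We give one for polynomial-time PAC learning, answering Question 1.1 negatively.

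**Theorem 1.2 (Informal).** *Assume subexponentially secure indistinguishability obfuscation, one-way permutations, and non-interactive witness-indistinguishable proofs. Then some efficiently evaluable class of total Boolean functions is PAC learnable in polynomial time with computational differential privacy, but not with statistical differential privacy.*

The formal statement is Theorem 6.3. The class is built from cryptography, but the learning model is the standard one.

Our learner is accurate on every distribution and private on every dataset. It meets the simulation-based definition of computational privacy, which is stronger than the indistinguishability-based definition used in [GIKKM23]: its output is indistinguishable from that of an inefficient learner with pure differential privacy. The lower bound holds for non-uniform improper learners with any polynomial sample size $n$, even when $\delta=1/(40n)$ and $\varepsilon$ grows linearly in the security parameter.

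### 1.1 Techniques

An improper learner chooses its own representation, and may obfuscate its hypothesis with a security parameter much larger than any used in the concept class. We therefore want an attack that uses only the function the hypothesis computes. This attack must succeed against every efficient learner. Yet there must be one learner that resists every polynomial-time attack, including attacks that know the target concept.

We use encrypted examples, a technique of Bun and Zhandry [BZ16]. As in Bun, Cohen and Desai [BCD24], the encryption reveals a function of the plaintexts that is chosen to help one kind of learner and not another. Our function lets each example compute a fixed real-valued score up to a negligible error, but never exactly.

Let $\Gamma$ be superpolynomial. A *regular* example encrypts a label and an offset $\theta\in\{0,\dots,\Gamma-1\}$. It can be used to read the label of any other regular example. The domain also contains *probes*, which encrypt integers $v\in\{0,\dots,\Gamma^2\}$. A regular example applied to a probe returns
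$$\frac1\Gamma\left\lfloor\frac{v+\theta}{\Gamma}\right\rfloor .$$
As a function of $v$, this is a staircase rising from $0$ to $1$. Any two staircases are within $1/\Gamma$ of each other, but their steps are in different places.

**Statistical privacy fails.** Given only regular examples, a single probe with $v=0$ looks like a negative regular example. A single probe with $v=\Gamma^2$ looks like a positive one. So the acceptance probability of an accurate hypothesis must rise as $v$ increases. Security forces the rises to occur at the steps of the training examples. An observer who makes $\mathrm{poly}(\Gamma)$ queries can locate a step and identify a training example. This is a form of linear traitor tracing [BSW06], and the use of tracing to rule out private algorithms goes back to [DNRRV09].

**Computational privacy is possible.** Our learner uses a staircase as the bias of a coin, which it tosses pseudorandomly at each input. Changing the training example then changes each bias by at most $1/\Gamma$.

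The usual argument for obfuscating randomized circuits [CLTV15] would add this error over all inputs, and there are far more than $\Gamma$ inputs. We instead express all the changes in bias through two strings that may or may not lie in the image of a pseudorandom generator. Two applications of the generator's security then change every bias at once.

Two further issues arise. First, a distribution-free learner must handle distributions supported on probes. We give every probe the label $1$ and let any two probes recognize each other. Second, privacy must hold when the dataset contains dishonestly generated public parameters. We construct an encryption scheme whose parameters can be verified without trusted setup, using the majority technique from verifiable functional encryption [BGJS16].

## 2 Preliminaries

All objects are indexed by a security parameter $\lambda$, which we take to be sufficiently large. We write $X\approx_c Y$ if every polynomial-size circuit family distinguishes $X$ from $Y$ with negligible advantage.

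### 2.1 PAC Learning

A concept class $\mathcal F$ consists of functions $f:\{0,1\}^d\to\{0,1\}$, where $d=\mathrm{poly}(\lambda)$. It is *efficiently evaluable* if its concepts have descriptions of polynomial length from which they can be evaluated in polynomial time.

**Definition 2.1.** An algorithm $L$ is an *$(\alpha,\beta)$-PAC learner* for $\mathcal F$ with sample size $n$ if the following holds for every $f\in\mathcal F$ and every distribution $\mathcal D$ on $\{0,1\}^d$. Given $n$ independent examples $(x,f(x))$ with $x\sim\mathcal D$, with probability at least $1-\beta$ it outputs a Boolean circuit $h$ such that
$$\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\alpha.$$

The circuit need not compute a member of $\mathcal F$. Any hypothesis that can be evaluated in polynomial time can be written as a polynomial-size circuit.

### 2.2 Statistical and Computational Differential Privacy

**Definition 2.2** ([DMNS06]). An algorithm $M$ is *$(\varepsilon,\delta)$-differentially private* if, for all datasets $S,S'$ differing in one entry and all events $T$,
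$$\Pr[M(S)\in T]\le e^\varepsilon\Pr[M(S')\in T]+\delta. \tag{1}$$

Randomized post-processing preserves this guarantee. If changing one entry changes a vector of counts by at most $\Delta$ in $\ell_1$ norm, then adding independent Laplace noise of scale $\Delta/\varepsilon$ to the counts is $(\varepsilon,0)$-differentially private [DMNS06].

**Definition 2.3** ([MPRV09]). An algorithm $L$ is *$\varepsilon$-SIM-CDP* if there is an $(\varepsilon,0)$-differentially private algorithm $M$, possibly inefficient, such that $L(S_\lambda)\approx_c M(S_\lambda)$ for every sequence of polynomial-size datasets $S_\lambda$.

For constant $\varepsilon$, such an algorithm satisfies (1) with negligible $\delta$ for every polynomial-size test $T$. That weaker condition is the indistinguishability-based definition of computational privacy.

### 2.3 Cryptographic Tools

A primitive is *subexponentially secure* if there is a constant $\gamma\in(0,1]$ such that, at every sufficiently large security parameter $\kappa$, circuits of size $2^{\kappa^\gamma}$ have advantage at most $2^{-\kappa^\gamma}$.

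**Assumption 2.4.** The following polynomial-time primitives exist with subexponential security.

1. An *indistinguishability obfuscator* $\mathsf{iO}$ [BGI+12]. The circuit $\mathsf{iO}(C)$ always computes the same function as $C$. Obfuscations of equivalent circuits of the same size are indistinguishable.
2. An *injective pseudorandom generator* $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$.
3. *Non-interactive witness-indistinguishable proofs* (NIWIs) for $\mathsf{NP}$. These have no setup, a deterministic verifier, and perfect completeness and soundness. Proofs of one statement made from two different witnesses are indistinguishable.

The standard generator built from a one-way permutation is injective. Obfuscation can be based on well-studied assumptions [JLS21]. NIWIs are known from bilinear groups [GOS12], and from obfuscation together with one-way permutations [BP15].

The generator yields subexponentially secure *puncturable pseudorandom functions* $F_K$ with any polynomial input and output lengths [GGM86, BW13]. A key punctured at a fixed point $u$ evaluates $F_K$ correctly at all other points. Given that key, $F_K(u)$ is indistinguishable from uniform.

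For a polynomial $w=w(\lambda)$, we say that a primitive is used *at level $w$* if its security parameter $\kappa\ge w$ is a polynomial in $\lambda$ large enough that circuits of size $2^\lambda$ have advantage at most $2^{-w}$. Circuits are always padded to a fixed polynomial size that accommodates every circuit replacing them in a proof.

## 3 The Concept Class

### 3.1 Verifiable Function-Revealing Encryption

In function-revealing encryption [JP18], anyone holding several ciphertexts can compute a fixed function of their plaintexts. We need a version in which the public parameters certify that these evaluations are consistent.

Let $\Sigma$ be an efficiently recognizable set of plaintexts of length $\ell\le\lambda$, and let $\mathsf{leak}$ be a polynomial-time function on $\Sigma\times\Sigma$. Ciphertexts are strings of a fixed polynomial length $s$. For a circuit $D:\{0,1\}^s\to\Sigma\cup\{\bot\}$, define the circuit
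$$
\mathsf{Prog}[D](c,c')=
\begin{cases}
\bot & \text{if } c=c',\ D(c)=\bot,\text{ or } D(c')=\bot,\\
\mathsf{leak}(D(c),D(c')) & \text{otherwise.}
\end{cases}
$$
Any output of $D$ outside $\Sigma$ is read as $\bot$. We say that a plaintext $\mu$ *separates* $\mu^0$ and $\mu^1$ if
$$\mathsf{leak}(\mu,\mu^0)\ne\mathsf{leak}(\mu,\mu^1)\quad\text{or}\quad \mathsf{leak}(\mu^0,\mu)\ne\mathsf{leak}(\mu^1,\mu).$$

**Definition 3.1.** A *verifiable function-revealing encryption scheme* consists of polynomial-time algorithms $(\mathsf{Gen},\mathsf{Enc},\mathsf{Dec},\mathsf{Ver},\mathsf{Eval})$, of which the last three are deterministic. The algorithm $\mathsf{Gen}(1^\lambda)$ outputs a secret key $\mathsf{sk}$ and public parameters $\mathsf{pp}$ of a fixed length. Say that a circuit $D$ *explains* $\mathsf{pp}$ if $\mathsf{Eval}(\mathsf{pp},\cdot,\cdot)$ and $\mathsf{Prog}[D]$ compute the same function. We require three properties.

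- **Correctness.** For every output $(\mathsf{sk},\mathsf{pp})$ of $\mathsf{Gen}$, we have $\mathsf{Ver}(\mathsf{pp})=1$, and $\mathsf{Dec}(\mathsf{sk},\cdot)$ explains $\mathsf{pp}$. Also, $\mathsf{Dec}(\mathsf{sk},\mathsf{Enc}(\mathsf{sk},\mu))=\mu$ always holds.
- **Verifiability.** Every string $\mathsf{pp}$ with $\mathsf{Ver}(\mathsf{pp})=1$ is explained by some circuit of a fixed polynomial size.
- **Security.** For every polynomial $Q$ and all sufficiently large $\lambda$, the following holds. Let $q\le Q(\lambda)$, and suppose that none of $\mu_1,\dots,\mu_q$ separates $\mu^0$ and $\mu^1$. Then circuits of size $Q(\lambda)$ distinguish the cases $b=0$ and $b=1$ of
$$\big(\mathsf{pp},\ \mathsf{Enc}(\mathsf{sk},\mu_1),\dots,\mathsf{Enc}(\mathsf{sk},\mu_q),\ \mathsf{Enc}(\mathsf{sk},\mu^b)\big)$$
with advantage at most $2^{-\lambda/2}$.

Section 6 constructs such a scheme for every $\mathsf{leak}$.

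### 3.2 The Leakage Function and the Concepts

Let $\gamma$ be the security exponent of $G$, and set
$$m=1+\big\lceil(\log_2\lambda)^{2/\gamma}\big\rceil,\qquad \Gamma=2^m,\qquad \Lambda=\{0,1/\Gamma,2/\Gamma,\dots,1\}.$$
Then $\Gamma$ is superpolynomial and at most quasipolynomial in $\lambda$. On seeds of length $m-1$, the generator $G$ fools circuits of size $\mathrm{poly}(\lambda)$ with negligible advantage.

There are two kinds of plaintext:

- *regular* plaintexts $(b,\theta)$, where $b\in\{0,1\}$ and $\theta\in\{0,\dots,\Gamma-1\}$;
- *probes* $[v]$, where $v\in\{0,\dots,\Gamma^2\}$.

Define $\mathsf{rd}_\theta(v)=\lfloor(v+\theta)/\Gamma\rfloor/\Gamma\in\Lambda$. The following facts are immediate from this formula.

**Lemma 3.2.** *For every offset $\theta$:*

1. *$\mathsf{rd}_\theta(0)=0$ and $\mathsf{rd}_\theta(\Gamma^2)=1$;*
2. *$\mathsf{rd}_\theta(v)-\mathsf{rd}_0(v)\in\{0,1/\Gamma\}$ for every $v$;*
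3. *$\mathsf{rd}_\theta(v)=\mathsf{rd}_\theta(v-1)$ unless $v+\theta\equiv0\pmod\Gamma$.*

Our leakage function takes values in $\Lambda\cup\{\star\}$:
$$
\mathsf{leak}(\mu,\mu')=
\begin{cases}
b' & \text{if } \mu'=(b',\theta') \text{ is regular},\\
\mathsf{rd}_\theta(v) & \text{if } \mu=(b,\theta) \text{ and } \mu'=[v],\\
\star & \text{if } \mu \text{ and } \mu' \text{ are both probes.}
\end{cases}
$$

**Definition 3.3.** Fix a verifiable function-revealing encryption scheme for this leakage. Instances are pairs $(\mathsf{pp},c)$, of total length $d$. For each setting $\rho$ of the coins of $\mathsf{Gen}$, let $(\mathsf{sk}_\rho,\mathsf{pp}_\rho)$ be its output. Set $f_\rho(\mathsf{pp},c)=1$ if $\mathsf{pp}=\mathsf{pp}_\rho$ and $\mathsf{Dec}(\mathsf{sk}_\rho,c)$ is either a probe or a regular plaintext $(1,\theta)$. Otherwise set $f_\rho(\mathsf{pp},c)=0$. The class $\mathsf{EncRound}$ consists of all the functions $f_\rho$.

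Each concept is defined on all of $\{0,1\}^d$ and can be evaluated in polynomial time from $\rho$.

## 4 Efficient Computationally Private Learner

We first show how to hide a small change in the biases of exponentially many coins. We then use this tool to build the learner.

### 4.1 Obfuscating Biased Coins

**Lemma 4.1.** *For every polynomial $t$, there is a randomized polynomial-time algorithm $\mathsf{Coin}$ that maps circuits $p:\{0,1\}^s\to\Lambda$ of size at most $t(\lambda)$ to Boolean circuits, with the following properties.*

1. *If $p(c)\in\{0,1\}$, then $\mathsf{Coin}(p)(c)=p(c)$ with certainty.*
2. *If $p_1(c)-p_0(c)\in\{0,1/\Gamma\}$ for every $c$, then $\mathsf{Coin}(p_0)\approx_c\mathsf{Coin}(p_1)$.*

*Proof.* We identify bit strings with integers. Use $\mathsf{iO}$ and a puncturable function $F_K:\{0,1\}^s\to\{0,1\}^m$ at level $s+\lambda$. For a Boolean circuit $A(c,r)$ with $r\in\{0,1\}^m$, let
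$$\mathcal O(A)=\mathsf{iO}\big(c\mapsto A(c,F_K(c))\big),$$
where $K$ is a fresh key. Put $A_p(c,r)=\mathbf 1[r<\Gamma p(c)]$ and $\mathsf{Coin}(p)=\mathcal O(A_p)$. Property 1 follows directly. We prove property 2 in two steps.

**Equal biases.** Suppose that, for every $c$, the circuits $A(c,\cdot)$ and $A'(c,\cdot)$ accept exactly the same number of strings. Then $\mathcal O(A)\approx_c\mathcal O(A')$, by the following argument from [CLTV15].

For $0\le j\le2^s$, let hybrid $j$ obfuscate the circuit that uses $A'$ on inputs $c<j$ and uses $A$ on the rest. To move to hybrid $j+1$, puncture $K$ at $j$ and hardwire the bit $A(j,F_K(j))$. This preserves the function. Next, replace $F_K(j)$ by a uniform string $r$. The bits $A(j,r)$ and $A'(j,r)$ have the same distribution, so we can exchange them and then undo the first two changes. The total advantage over all hybrids is $O(2^s\cdot2^{-s-\lambda})$, which is negligible.

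**Nearby biases.** Use $G$ on seeds of length $m-1$. For $y,y'\in\{0,1\}^{2(m-1)}$, define a circuit $A_{y,y'}(c,r)$ as follows. Let $a=\Gamma p_0(c)$. If $p_1(c)=p_0(c)$, output $\mathbf 1[r<a]$. Otherwise we have $a\le\Gamma-1$. Write $r=(r_0,z)$ with $r_0\in\{0,1\}$ and $z\in\{0,1\}^{m-1}$, and output the bit given by the table.

| Case | Output if $r_0=0$ | Output if $r_0=1$ | Number of accepted $r$ |
|---|---|---|---|
| $a<\Gamma/2$ | $\mathbf 1[z<a]$ | $\mathbf 1[G(z)=y]$ | $a+\mathbf 1[y\in\operatorname{Im}G]$ |
| $a\ge\Gamma/2$ | $\mathbf 1[z<a+1-\Gamma/2]$ | $\mathbf 1[G(z)\ne y']$ | $a+1-\mathbf 1[y'\in\operatorname{Im}G]$ |

The last column uses the injectivity of $G$. If $y\notin\operatorname{Im}G$ and $y'\in\operatorname{Im}G$, then $A_{y,y'}$ has exactly the biases of $A_{p_0}$. If $y\in\operatorname{Im}G$ and $y'\notin\operatorname{Im}G$, it has exactly the biases of $A_{p_1}$.

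Let $U$ be uniform on $\{0,1\}^{2(m-1)}$, and let $V$ be the output of $G$ on an independent uniform seed. The probability that $U\in\operatorname{Im}G$ is $2/\Gamma$, which is negligible. Therefore
$$\mathsf{Coin}(p_0)\approx_c\mathcal O(A_{U,V})\approx_c\mathcal O(A_{V,U})\approx_c\mathsf{Coin}(p_1).$$
The first and last steps use the case of equal biases. The middle step holds because $(U,V)\approx_c(V,U)$ and $\mathcal O(A_{y,y'})$ can be sampled efficiently from $(y,y')$. ∎

### 4.2 The Algorithm

The learner privately selects a list of *items* and outputs the disjunction of one circuit per item. There is an item $\mathsf{point}(x)$ for every instance $x$. There are also items $\mathsf{probe}(\mathsf{pp})$ and $\mathsf{score}(\mathsf{pp})$ for every $\mathsf{pp}$ with $\mathsf{Ver}(\mathsf{pp})=1$. In total there are at most $3\cdot2^d$ items.

A *block* consists of three labeled examples. It *nominates* items by the following rules. The last two rules apply only to parameters that pass verification, and each of them also supplies a circuit $p$.

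- The block nominates $\mathsf{point}(x)$ for each of its positive examples $x$.
- It nominates $\mathsf{probe}(\mathsf{pp})$ if it has positive examples $(\mathsf{pp},a_1)$ and $(\mathsf{pp},a_2)$ with $\mathsf{Eval}(\mathsf{pp},a_1,a_2)=\star$. The supplied circuit is
$$p(c)=\mathbf 1[\,c=a_1\ \text{ or }\ \mathsf{Eval}(\mathsf{pp},a_1,c)=\star\,].$$
- It nominates $\mathsf{score}(\mathsf{pp})$ if it consists of positive examples $(\mathsf{pp},a_1),(\mathsf{pp},a_2),(\mathsf{pp},a_3)$ with $\mathsf{Eval}(\mathsf{pp},a_i,a_j)\in\Lambda$ for all $i\ne j$. The supplied circuit $p(c)$ returns the first of the three values $\mathsf{Eval}(\mathsf{pp},a_i,c)$ that lies in $\Lambda$. If there is none, it returns $0$.

A block nominates at most five items, and these can be listed in polynomial time.

**Algorithm 1: learner for $\mathsf{EncRound}$.** Given $\alpha,\beta,\varepsilon\in(0,1]$, set
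$$B=\frac{10}{\varepsilon}\Big(d+\lambda+\ln\frac{10}{\beta}\Big),\qquad k=\big\lceil4B(5/\alpha)^3\big\rceil,\qquad n=3k.$$

1. Split the sample into $k$ consecutive blocks. Let $N(I)$ be the number of blocks that nominate item $I$.
2. For each item with $N(I)>0$, draw independent Laplace noise $Z_I$ of scale $10/\varepsilon$. Select $I$ if $N(I)+Z_I>B$.
3. For a selected item $I=\mathsf{point}(x)$, let $h_I$ be the indicator of $x$. For a selected item $I=\mathsf{probe}(\mathsf{pp})$ or $I=\mathsf{score}(\mathsf{pp})$, let $p$ be the circuit supplied by the first block that nominates it. Sample $C\leftarrow\mathsf{Coin}(p)$ and set $h_I(\mathsf{pp}',c)=\mathbf 1[\mathsf{pp}'=\mathsf{pp}]\cdot C(c)$.
4. Output the disjunction of the circuits $h_I$, in lexicographic order of the items.

Step 2 is the usual thresholded histogram [KKMN09]. Its coin tosses can be implemented in polynomial time with exponentially small statistical error, which we ignore.

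### 4.3 Analysis

For a circuit $D$, let $p_D^{\mathsf{probe}}(c)$ be the indicator that $D(c)$ is a probe, and let
$$
p_D^{\mathsf{score}}(c)=
\begin{cases}
0 & \text{if } D(c)=\bot,\\
b & \text{if } D(c)=(b,\theta),\\
\mathsf{rd}_0(v) & \text{if } D(c)=[v].
\end{cases}
$$
We choose the size bound in Lemma 4.1 to cover the supplied circuits, as well as these two circuits when $D$ has the size guaranteed by verifiability. The next lemma shows that a supplied circuit depends very little on the block that supplied it.

**Lemma 4.2.** *Let $D$ be any circuit that explains $\mathsf{pp}$.*

1. *Every circuit supplied for $\mathsf{probe}(\mathsf{pp})$ computes $p_D^{\mathsf{probe}}$.*
2. *Every circuit $p$ supplied for $\mathsf{score}(\mathsf{pp})$ satisfies $p(c)-p_D^{\mathsf{score}}(c)\in\{0,1/\Gamma\}$ for all $c$. The difference is zero unless $D(c)$ is a probe.*

*Proof.* In the first case, $D(a_1)$ is a probe. For $c\ne a_1$, the evaluation on $(a_1,c)$ is therefore $\star$ exactly when $D(c)$ is a probe.

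In the second case, $a_1,a_2,a_3$ are distinct, none decodes to $\bot$, and at most one decodes to a probe. If $D(c)=\bot$, all three evaluations are $\bot$ and $p(c)=0$. Otherwise, some $a_i\ne c$ decodes to a regular plaintext, so at least one evaluation lies in $\Lambda$. If $D(c)=(b,\theta)$, every such evaluation equals $b$. If $D(c)=[v]$, every such evaluation equals $\mathsf{rd}_\theta(v)$ for some $\theta$, and Lemma 3.2(2) applies. ∎

**Lemma 4.3.** *Algorithm 1 is an $(\alpha,\beta)$-PAC learner for $\mathsf{EncRound}$.*

*Proof.* Fix a target $f_\rho$ and a distribution. Every positive example has parameters $\mathsf{pp}_\rho$. Apply Lemma 4.2 with $D=\mathsf{Dec}(\mathsf{sk}_\rho,\cdot)$, together with Lemma 4.1(1). These show that no $h_I$ accepts a negative instance. They also show that the circuit for $\mathsf{probe}(\mathsf{pp}_\rho)$ accepts every probe, and that the circuit for $\mathsf{score}(\mathsf{pp}_\rho)$ accepts every positive regular instance.

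Let $X$ be the set of positive regular instances, and let $x_1,x_2$ be its two most likely elements. Let $Y$ be the set of probe instances, and let $x_3$ be its most likely element. The positive instances are partitioned into five parts:
$$\{x_1\},\qquad\{x_2\},\qquad\{x_3\},\qquad X\setminus\{x_1,x_2\},\qquad Y\setminus\{x_3\}.$$
These are covered, respectively, by three point items, $\mathsf{score}(\mathsf{pp}_\rho)$, and $\mathsf{probe}(\mathsf{pp}_\rho)$. It suffices to select the item of every part whose mass is at least $\alpha/5$.

Each such item is nominated by a block with probability at least $(\alpha/5)^3$. This is clear for a singleton. If the fourth part has mass at least $\alpha/5$, then so does $X$ with any two points removed. Three successive draws are then distinct members of $X$ with probability at least $(\alpha/5)^3$. The same reasoning, with two draws, applies to the fifth part.

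Thus each required item has $\mathbb E[N(I)]\ge4B$. A Chernoff bound gives $\Pr[N(I)<2B]\le e^{-B/2}\le\beta/10$. Also, $\Pr[Z_I\le-B]\le e^{-\varepsilon B/10}\le\beta/10$. If neither event occurs, the item is selected. A union bound over at most five items finishes the proof. ∎

**Lemma 4.4.** *If $1/\alpha$, $1/\varepsilon$ and $\log(1/\beta)$ are polynomially bounded in $\lambda$, then Algorithm 1 is $\varepsilon$-SIM-CDP.*

*Proof.* For every $\mathsf{pp}$ that passes verification, let $D_{\mathsf{pp}}$ be the lexicographically first explaining circuit of the guaranteed size. Define an inefficient algorithm $M$ by making two changes to Algorithm 1. In step 2, it adds noise to the counts of *all* items, including those with count zero. In step 3, it uses $p^{\mathsf{probe}}_{D_{\mathsf{pp}}}$ or $p^{\mathsf{score}}_{D_{\mathsf{pp}}}$ in place of the supplied circuit.

Replacing one example affects one block, and so changes the vector of counts by at most $10$ in $\ell_1$ norm. The output of $M$ is a post-processing of the noisy counts. Hence $M$ is $(\varepsilon,0)$-differentially private.

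Now fix an arbitrary dataset, which need not be consistent with any concept. Couple the two algorithms by using the same noise on nominated items. They select the same items unless $M$ selects an item of count zero. This has probability at most
$$3\cdot2^d e^{-\varepsilon B/10}\le2^{-\lambda}.$$
For any common list of selected items, the outputs differ only in at most $2k$ independent calls to $\mathsf{Coin}$. By Lemma 4.2 with $D=D_{\mathsf{pp}}$, the inputs to each pair of corresponding calls satisfy the condition of Lemma 4.1(2). Replacing these calls one at a time shows that the outputs are computationally indistinguishable. ∎

## 5 Hardness of Learning with Statistical Privacy

**Theorem 5.1.** *Let $L$ be a polynomial-size family of randomized circuits that $(1/4,1/4)$-PAC learns $\mathsf{EncRound}$ with sample size $n$. For all sufficiently large $\lambda$, the learner $L$ is not $(\lambda/10,\,1/(40n))$-differentially private. Moreover, inequality (1) is violated by a test of quasipolynomial size that uses the hypothesis only as a black box.*

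We give a procedure that reads a set of offsets from a hypothesis. Accuracy implies that this set is often nonempty. Security implies that it almost never contains an offset absent from the training set. Replacing one example can therefore turn a noticeable event into an exponentially unlikely one.

Throughout this section, $(\mathsf{sk},\mathsf{pp})\leftarrow\mathsf{Gen}(1^\lambda)$. To *run $L$ on* regular plaintexts $(b_1,\theta_1),\dots,(b_n,\theta_n)$ means to give it the labeled examples
$$\big((\mathsf{pp},\mathsf{Enc}(\mathsf{sk},(b_i,\theta_i))),\ b_i\big),\qquad i=1,\dots,n.$$
For the resulting hypothesis $h$, define
$$P_v=\Pr\big[h(\mathsf{pp},\mathsf{Enc}(\mathsf{sk},[v]))=1\big],$$
where the probability is over a fresh encryption. Thus $P_v$ is a random variable determined by the keys and $h$. Put $\xi=2^{-\lambda/2}$ and $\tau=1/(18\Gamma^2)$.

**Algorithm 2: $\mathsf{Trace}(h)$, with the keys hardwired.**

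1. For each $v\in\{0,\dots,\Gamma^2\}$, compute the empirical estimate $\widehat P_v$ of $P_v$ from $\lceil64\lambda/\tau^2\rceil$ fresh encryptions.
2. Output the set of offsets $(-v)\bmod\Gamma$, over all $v\ge1$ with $|\widehat P_v-\widehat P_{v-1}|\ge3\tau/4$.

This takes time $\mathrm{poly}(\Gamma,\lambda)$. By Hoeffding's inequality and a union bound, all the estimates are within $\tau/8$ of their true values, except with probability $2^{-\lambda}$.

**Lemma 5.2.** *If $L$ is run on $n$ independent uniform regular plaintexts, then $\Pr[\mathsf{Trace}(h)\ne\emptyset]\ge1/19$.*

*Proof.* Let $Q_b$ be the probability that $h$ accepts a fresh encryption of $(b,\theta)$, for uniform $\theta$. For fixed keys, the examples are independent and correctly labeled, and the error of $h$ on their distribution is $(Q_0+1-Q_1)/2$. The PAC guarantee bounds the expected error by $\frac34\cdot\frac14+\frac14=\frac7{16}$. Hence $\mathbb E[Q_1-Q_0]\ge1/8$.

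By Lemma 3.2(1), no regular plaintext separates $(0,\theta)$ and $[0]$. Likewise, none separates $(1,\theta)$ and $[\Gamma^2]$. Consider the distinguisher that runs $L$ on the first $n$ ciphertexts and applies the hypothesis to the challenge ciphertext. Applying security and averaging over the plaintexts gives
$$|\mathbb E[Q_0-P_0]|\le\xi,\qquad |\mathbb E[Q_1-P_{\Gamma^2}]|\le\xi.$$
It follows that $\mathbb E[P_{\Gamma^2}-P_0]\ge1/9$. Since this difference is at most $1$, it is at least $1/18$ with probability at least $1/18$. In that event, some $v$ has $P_v-P_{v-1}\ge\tau$. If the estimates are accurate, this $v$ contributes an offset to the output. Finally, $1/18-2^{-\lambda}\ge1/19$. ∎

For the next lemma, it is not enough to bound the mean of $P_v-P_{v-1}$, since its sign may depend on the keys. Following [BZ16], we bound its square by evaluating the hypothesis on two ciphertexts.

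**Lemma 5.3.** *Fix regular plaintexts $(b_1,\theta_1),\dots,(b_n,\theta_n)$ and run $L$ on them. Then*
$$\Pr\big[\mathsf{Trace}(h)\not\subseteq\{\theta_1,\dots,\theta_n\}\big]\le2^{-\lambda/3}.$$

*Proof.* Fix $v\ge1$ such that $(-v)\bmod\Gamma$ is not among the $\theta_i$. By Lemma 3.2(3), no training plaintext separates $[v-1]$ and $[v]$. No probe separates them either, because the leakage between probes is always $\star$.

For $w\in\{v-1,v\}$, consider the following distinguisher. It receives the training ciphertexts, an encryption $c$ of $[w]$, and a challenge $c^*$ that encrypts either $[v]$ or $[v-1]$. It runs $L$ on the training examples and outputs $h(\mathsf{pp},c)\cdot h(\mathsf{pp},c^*)$.

Conditioned on the keys and $h$, the last two encryptions are independent. Security therefore gives
$$\big|\mathbb E[P_w(P_v-P_{v-1})]\big|\le\xi.$$
Subtracting the expectations for the two values of $w$ yields $\mathbb E[(P_v-P_{v-1})^2]\le2\xi$. By Markov's inequality,
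$$\Pr\big[|P_v-P_{v-1}|\ge\tau/2\big]\le8\xi/\tau^2.$$

When the estimates are accurate, $v$ can contribute an offset only if $|P_v-P_{v-1}|\ge\tau/2$. A union bound over $v$ bounds the probability in the lemma by
$$2^{-\lambda}+8\Gamma^2\xi/\tau^2=2^{-\lambda}+O(\Gamma^6)\,2^{-\lambda/2}\le2^{-\lambda/3}.\qquad∎$$

*Proof of Theorem 5.1.* Let $S$ be the dataset formed from $n$ independent uniform regular plaintexts, and let $W$ be the event that their offsets are distinct. Since $n$ is polynomial and $\Gamma$ is superpolynomial, $\Pr[\neg W]\le n^2/\Gamma$ is negligible.

By Lemmas 5.2 and 5.3, with probability at least $1/20$, the event $W$ holds and $\mathsf{Trace}(L(S))$ contains a training offset. Hence some index $i$ satisfies
$$\Pr\big[W\text{ and }\theta_i\in\mathsf{Trace}(L(S))\big]\ge\frac1{20n}.$$

Form $S'$ by replacing the $i$th ciphertext with a fresh encryption of $(b_i,(\theta_i+1)\bmod\Gamma)$. When $W$ holds, no plaintext underlying $S'$ has offset $\theta_i$. Lemma 5.3 then gives
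$$\Pr\big[W\text{ and }\theta_i\in\mathsf{Trace}(L(S'))\big]\le2^{-\lambda/3}.$$

Suppose that the test $\theta_i\in\mathsf{Trace}(\cdot)$ satisfied (1), with the stated parameters, for every fixed choice of the keys, $S$ and $S'$. Averaging over the choices for which $W$ holds would give
$$\frac1{20n}\le e^{\lambda/10}\,2^{-\lambda/3}+\frac1{40n}.$$
This is false for large $\lambda$, because the first term on the right is exponentially small. So some fixed choice violates (1), and the corresponding test has size $\mathrm{poly}(\Gamma,\lambda)$. ∎

**Remark 5.4.** The value of $\delta$ is optimal up to a constant factor. By the proof of Lemma 4.3, selecting every nominated item from a constant number of blocks gives a non-private $(1/4,1/4)$-PAC learner. Running it on a random constant-size subset of the sample is $(0,O(1/n))$-differentially private.

## 6 Constructing Verifiable Function-Revealing Encryption

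It remains to build the scheme of Definition 3.1. We use two layers of obfuscation. The inner layer protects the decryption circuit, and its analysis uses punctured programming [SW14]. The outer layer consists of three obfuscated evaluation circuits and a NIWI showing that two of them are well formed and equivalent, as in [BGJS16].

All primitives in this section are used at level $3\lambda$, and we write $\eta=2^{-3\lambda}$. All inner circuits are padded to one size, so that their obfuscations also have one size.

**The outer layer.** Given a circuit $D$, a ciphertext $c^*$, plaintexts $\mu^0,\mu^1$, and a bit $b$, define
$$
\mathsf{Patch}_b[D,c^*,\mu^0,\mu^1](c)=
\begin{cases}
\mu^b & \text{if } c=c^*,\\
D(c) & \text{if } c\ne c^*,\ D(c)\in\Sigma, \text{ and } D(c) \text{ does not separate } \mu^0,\mu^1,\\
\bot & \text{otherwise.}
\end{cases}
$$
Call two circuits $E,E'$ *linked* if they are identical, or if they are inner obfuscations of $\mathsf{Patch}_0$ and $\mathsf{Patch}_1$, in either order, for the same tuple $(D,c^*,\mu^0,\mu^1)$. Being linked is an $\mathsf{NP}$ property: a witness consists of the tuple and the obfuscator's coins.

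If $E$ and $E'$ are linked, then $\mathsf{Prog}[E]$ and $\mathsf{Prog}[E']$ compute the same function. Indeed, the two patched circuits differ only at $c^*$. Both programs output $\bot$ on $(c^*,c^*)$. Every other ciphertext decodes either to $\bot$ or to a plaintext that does not separate $\mu^0$ and $\mu^1$.

Call a triple of circuits $(C_1,C_2,C_3)$ *well formed* if there are indices $i\ne j$ and linked circuits $E,E'$, of the size of an inner obfuscation, such that $C_i$ is an obfuscation of $\mathsf{Prog}[E]$ and $C_j$ is an obfuscation of $\mathsf{Prog}[E']$. This is also an $\mathsf{NP}$ property. A witness for positions $\{i,j\}$ contains no information about how the third circuit was generated.

Let $\mathsf{Pub}(E)$ be the distribution of $(C_1,C_2,C_3,\pi)$, where the $C_i$ are independent obfuscations of $\mathsf{Prog}[E]$ and $\pi$ is a NIWI of well-formedness made from the witness for positions $\{1,2\}$.

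**Lemma 6.1.** *For any fixed linked circuits $E,E'$, polynomial-size circuits distinguish $\mathsf{Pub}(E)$ from $\mathsf{Pub}(E')$ with advantage at most $6\eta$.*

*Proof.* Make the following six changes in order.

1. Replace $C_3$ by an obfuscation of $\mathsf{Prog}[E']$.
2. Make $\pi$ from the witness for $\{1,3\}$.
3. Replace $C_2$ by an obfuscation of $\mathsf{Prog}[E']$.
4. Make $\pi$ from the witness for $\{2,3\}$.
5. Replace $C_1$ by an obfuscation of $\mathsf{Prog}[E']$.
6. Make $\pi$ from the witness for $\{1,2\}$.

Each odd step exchanges obfuscations of equivalent circuits in a position that the current witness does not use. Each even step exchanges two witnesses for the same statement. So each step costs at most $\eta$. ∎

**The scheme.** Let $\kappa\ge3\lambda$ be the seed length of $G$ at level $3\lambda$. We use two puncturable functions,
$$F_K:\{0,1\}^\lambda\to\{0,1\}^\ell,\qquad F'_{K'}:\{0,1\}^{\lambda+\ell}\to\{0,1\}^\kappa.$$
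The first masks the plaintext, and the second authenticates the masked plaintext.

- $\mathsf{Gen}$ samples $\mathsf{sk}=(K,K')$, computes $E\leftarrow\mathsf{iO}(\mathsf{Dec}(\mathsf{sk},\cdot))$, and samples $\mathsf{pp}\leftarrow\mathsf{Pub}(E)$.
- $\mathsf{Enc}(\mathsf{sk},\mu)$ draws a uniform $r\in\{0,1\}^\lambda$, sets $u=(r,F_K(r)\oplus\mu)$, and outputs $(u,F'_{K'}(u))$. We call $u$ the *body* and $F'_{K'}(u)$ the *tag*.
- $\mathsf{Dec}(\mathsf{sk},(u,\sigma))$ parses $u=(r,e)$. It outputs $e\oplus F_K(r)$ if this lies in $\Sigma$ and $\sigma=F'_{K'}(u)$. Otherwise it outputs $\bot$.
- $\mathsf{Ver}(\mathsf{pp})$ parses $\mathsf{pp}=(C_1,C_2,C_3,\pi)$ and checks $\pi$.
- $\mathsf{Eval}(\mathsf{pp},c,c')$ outputs the value taken by at least two of the $C_i(c,c')$, or $\bot$ if there is none.

**Theorem 6.2.** *Under Assumption 2.4, this is a verifiable function-revealing encryption scheme.*

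*Proof.* Correctness follows from the correctness of $\mathsf{iO}$ and the completeness of the NIWI. If $\mathsf{Ver}(\mathsf{pp})=1$, then by perfect soundness two of the three circuits compute $\mathsf{Prog}[E]$ for some $E$ of the fixed size. This $E$ explains $\mathsf{pp}$, which proves verifiability.

For security, fix $\mu_1,\dots,\mu_q,\mu^0,\mu^1$ as in Definition 3.1. Let $r_1,\dots,r_q,r^*$ be the coins of the encryptions. Except with probability $q2^{-\lambda}$, the string $r^*$ differs from every $r_i$. Fix coins with this property, and write the challenge as $c^*=(u^*,\sigma^*)$. We change the experiment with challenge bit $b$ in three steps.

**Step 1: reject unwanted ciphertexts.** Condition on $K$, which determines the bodies of all the ciphertexts given to the distinguisher. Let $Z$ be the set of bodies $u=(r,e)\ne u^*$ such that either $r=r^*$, or $e\oplus F_K(r)$ is a plaintext that separates $\mu^0$ and $\mu^1$. None of the given ciphertexts has its body in $Z$. Membership in $Z$ is decided by a circuit whose size does not depend on $q$.

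For $0\le j\le2^{\lambda+\ell}$, let $D_j$ be the decryption circuit modified to reject all bodies $u\in Z$ with $u<j$. Consider the hybrids in which $E\leftarrow\mathsf{iO}(D_j)$. The circuit $D_0$ is equivalent to the real decryption circuit. Note that $\mathsf{Pub}(E)$ can be sampled from $E$ alone, without the coins used to produce $E$.

If $j\notin Z$, then $D_j$ and $D_{j+1}$ are equivalent. If $j\in Z$, we move between them as follows.

1. Puncture $K'$ at $j$ and hardwire $y=G(F'_{K'}(j))$. On body $j$, check the tag by testing whether $G(\sigma)=y$. Since $G$ is injective, the function is unchanged.
2. Replace $F'_{K'}(j)$ by a uniform string. The tags of all the given ciphertexts can be computed from the punctured key, so this change is indistinguishable.
3. Replace $y$ by a uniform string of length $2\kappa$.
4. Except with probability $2^{-\kappa}\le\eta$, the string $y$ lies outside the image of $G$. The circuit is then equivalent to $D_{j+1}$, and we replace it by $D_{j+1}$.

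Each value of $j$ costs at most $5\eta$. Since $\ell\le\lambda$, we reach the circuit that rejects all of $Z$ at a total cost of $O(2^{2\lambda}\eta)=O(2^{-\lambda})$.

**Step 2: isolate the challenge.** Let $D^\circ$ be the circuit that rejects every ciphertext with $r=r^*$, and otherwise decrypts using $K'$ and the key $K$ punctured at $r^*$. The final circuit of Step 1 is equivalent to
$$\mathsf{Patch}_b[D^\circ,c^*,\mu^0,\mu^1].$$
Both map $c^*$ to $\mu^b$ and reject all other ciphertexts with $r=r^*$. On the remaining inputs, both decrypt and then reject plaintexts that separate $\mu^0$ and $\mu^1$. At cost $\eta$, let $E$ be an obfuscation of this patched circuit.

**Step 3: hide the challenge plaintext.** The only remaining use of the unpunctured key $K$ is in computing $u^*=(r^*,F_K(r^*)\oplus\mu^b)$. At cost $\eta$, replace $F_K(r^*)$ by a uniform string.

Now the joint distribution of $D^\circ$ and all the ciphertexts does not depend on $b$. Sample them once. Then sample $E_0$ and $E_1$, where $E_b$ obfuscates $\mathsf{Patch}_b[D^\circ,c^*,\mu^0,\mu^1]$. The two experiments differ only in whether the public parameters come from $\mathsf{Pub}(E_0)$ or from $\mathsf{Pub}(E_1)$. These two circuits are linked, so Lemma 6.1 bounds the remaining advantage by $6\eta$.

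The total advantage is at most $(q+O(1))2^{-\lambda}\le2^{-\lambda/2}$. ∎

Combining Theorem 6.2 with Lemmas 4.3 and 4.4 and Theorem 5.1 gives our main result.

**Theorem 6.3.** *Under Assumption 2.4, there is an efficiently evaluable class $\mathsf{EncRound}$ of total Boolean functions on $\{0,1\}^d$, with $d=\mathrm{poly}(\lambda)$, that has the following properties.*

1. *For all $\alpha,\beta,\varepsilon\in(0,1]$, it has an $(\alpha,\beta)$-PAC learner with sample size*
$$n=O\!\left(\frac{d+\lambda+\log(1/\beta)}{\varepsilon\alpha^3}\right)$$
*and running time $\mathrm{poly}(\lambda,n)$. This learner is $\varepsilon$-SIM-CDP whenever $n$ is polynomial in $\lambda$.*
2. *No polynomial-time $(1/4,1/4)$-PAC learner for it is $(\lambda/10,\,1/(40n))$-differentially private, where $n$ is the learner's sample size. This holds for all sufficiently large $\lambda$, even for non-uniform learners that output arbitrary circuits.*

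## 7 Conclusion

Under our assumptions, computational and statistical differential privacy define different families of efficiently learnable concept classes. Three questions remain.

- Can the separation be proved without obfuscation, or from polynomial hardness alone? We use subexponential security in both the encryption scheme and the learner.
- Does some concept class that is not built from cryptography admit a faster learner under computational privacy?
- Does the separation hold for agnostic learning? Our learner's accuracy relies on every positive example being labeled correctly.
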